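# Sharp Limits of Reformulation for the Simplicial Duality-Bounds Algorithm in Linear Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality bound of Zhou and Cao for minimizing a sum of $p$ products of affine functions depends on how the problem is written. For fixed $p\ge2$, we ask how many simplices are needed to reach accuracy $\varepsilon$ if the feasible polytope may first be lifted, the objective may be refactored into $p$ products, and any simplicial partition may be used. We construct problems, depending on $\varepsilon$ and with all factors in $[1,2]$, for which every such reformulation needs $\Omega(\varepsilon^{-p})$ simplices, whatever its size. This order is sharp. For a separable family, also depending on $\varepsilon$, reformulation does help. With $n\ge 2p$ variables and any number of constraints, the least number of simplices is

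$$\varepsilon^{-p}\prod_{j=1}^{p-1}\max\left\{\sqrt\varepsilon,\ n^{-\left(\frac1{p-1}+\dots+\frac1{p-j}\right)}\right\}$$

up to constants and a factor of at most $(\ln n)^{p-2}$.

## 1. Introduction

*1.1. Problem and Applications.* Fix $p\ge2$. We consider the linear multiplicative program

$$(\mathrm{LMP})\qquad v=\min\ h(x)=\langle u(x),y(x)\rangle\quad\text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax\le\bar b,\ x\ge0\},\tag{1}$$

where $X$ is nonempty and bounded, and

$$u(x)=c^0+\sum_{k=1}^n x_kc^k\in\mathbb R^p,\qquad y(x)=d^0+Dx\in\mathbb R^p.$$

The components of $u$ and $y$ are the *first* and *second factors*, and $c^1,\dots,c^n$ are the *columns*. Zhou and Cao [1] assume that the second factors are positive. Their algorithm partitions the space of $y$ into simplices and computes a Lagrangian duality bound on each simplex by one linear program.

Quadratic, bilinear and zero-one programs can all be converted to (LMP) [1], and the conversion is far from unique. The duality bound is sensitive to the choice, because it underestimates the contribution of each column separately. For instance, if the constraints force $x_1=x_2$, then adding $x_1-x_2$ to a first factor can change the bound without changing the problem. Slow convergence on one formulation therefore leaves open whether a better formulation would remove the difficulty.

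*1.2. Purpose and Content.* Duality bounds in branch and bound were studied in [3, 4], and the algorithm of [1] follows Benson's method for sums of ratios [2]. Work on the efficiency of such searches includes the cluster problem [5], convergence orders [6], and upper estimates of iteration counts [7]. The closest work is that of Kannan and Barton [6], who show that reduced-space bounds, including Lagrangian ones, may converge only to first order. These analyses take the formulation as given. Lower bounds valid for all liftings of a polytope go back to Yannakakis [9], and lifting is known to shrink some integer programming trees [10]. We know of no earlier result that determines what reformulation can achieve for the duality bound.

We obtain two answers. Firstly, in the worst case reformulation gains at most a constant factor. For problems with all factors in $[1,2]$, a uniform partition into $O(\varepsilon^{-p})$ simplices is sufficient. Theorem 6 shows that no lifting, refactorization into $p$ products, or subdivision rule improves this order. The hard problems depend on $\varepsilon$. If $p$ is even and the first factors may change sign, one problem serves for all $\varepsilon$. In contrast, $O(\varepsilon^{-p/2})$ convex quadratic programs suffice if the concave part of $h$ is linearized on a grid, as in Vavasis [8].

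Secondly, for a sum of $p$ independent products over fine polygons inscribed in a hyperbola, we determine the trade-off between variables and simplices (Theorems 9 and 11). The two estimates differ by at most a factor $O((\ln n)^{p-2})$. The trade-off has $p$ regimes, with breakpoints given by harmonic sums. It ends at $\Theta(\varepsilon^{-(p+1)/2})$ simplices, and reaching this order takes $\Theta(\varepsilon^{-(p-1)/2})$ variables. The upper estimate does not restrict the number of constraints, and its partition need not arise from bisection.

Section 2 gives the definitions and two lemmas. Section 3 constructs the problems that no reformulation improves, and Section 4 proves the trade-off. Examples and concluding remarks are in Sections 5 and 6.

## 2. Preliminaries

Throughout, $0<\varepsilon\le1$, $\sigma=\sqrt\varepsilon$, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_p$ is the standard basis. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$.

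*2.1. Duality Bound.* Let $S\subset\mathbb R^p$ be a $p$-simplex. By linear programming duality, the bound of [1, Theorem 4] equals

$$\mathrm{LB}^+(S)=\min\Big\{\langle\eta,c^0\rangle+\sum_{k=1}^nx_k\min_{\zeta\in S}\langle\zeta,c^k\rangle\ \Big|\ x\in X,\ \eta\in S,\ y(x)\le\eta\Big\},\tag{2}$$

with $\min\emptyset=+\infty$; see [1, (19)]. The inequality $y(x)\le\eta$ is harmless if $u\ge0$ on $X$. Otherwise it can lower the optimal value, and an equation should be used. Let $\mathrm{LB}(S)$ be the value of (2) with $y(x)=\eta$, so that $\mathrm{LB}^+(S)\le\mathrm{LB}(S)$. We prove the lower estimates for the stronger bound $\mathrm{LB}$ and the upper estimates for the weaker bound $\mathrm{LB}^+$.

**Definition 1.** An *$\varepsilon$-certificate* for a problem P of the form (1) is a finite family of $p$-simplices with disjoint interiors that covers $y(X)$, and whose members satisfy $\mathrm{LB}(S)\ge v-\varepsilon$. Its least size is denoted by $N(\mathrm P,\varepsilon)$.

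When the algorithm of [1] stops, each leaf either has bound at least $v-\varepsilon$ or misses $y(X)$. Hence it has generated at least $N(\mathrm P,\varepsilon)$ simplices. This remains true for every subdivision rule, even if an optimal solution is supplied at the start.

*2.2. Equivalent Problems.*

**Definition 2.** A problem $\mathrm P'$ of the form (1), with the same $p$, is a *reformulation* of P if there is an affine map $\pi$ with $\pi(X')=X$ and $h'=h\circ\pi$ on $X'$.

The numbers of variables and constraints are arbitrary, and both sets of factors may change. For an invertible matrix $G$, replacing $(y,u)$ by $(Gy,G^{-T}u)$ and $S$ by $GS$ leaves $\mathrm{LB}$ unchanged. We call this a *change of basis*. It does not affect $N$.

For $z=(a,b)\in\mathbb R^p\times\mathbb R^p$, put $q(z)=|b|^2-|a|^2$. Thus $\langle u,y\rangle=q(z)$ when $y=b+a$ and $u=b-a$. These coordinates are familiar from monotone operator theory [11].

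**Lemma 3.** *Suppose that an affine map $\pi$ takes $X$ onto a full-dimensional polytope in $\mathbb R^{2p}$, and that $h=q\circ\pi$ on $X$. After a change of basis, there are an orthogonal matrix $R$ and a skew-symmetric matrix $J$ such that*

$$y(x)=b+Ra,\qquad u(x)=b-Ra+J(b+Ra),\qquad\text{where }(a,b)=\pi(x),\ x\in X.\tag{3}$$

*Proof.* The identity $h=q\circ\pi$ extends to the affine hull of $X$. Choose affine coordinates $(z,z')$ there with $z=\pi(x)$, and write $(y,u)=Tz+T'z'+f$. The quadratic terms in $z$ show that $T$ pulls the form $\langle u,y\rangle$ back to $q$, so $T$ is invertible. Since this form is nondegenerate, the mixed terms give $T'=0$, and the linear terms in $z$ give $f=0$.

The kernel of $z\mapsto y$ has dimension $p$, and $|a|=|b|$ on it. It is therefore the graph $b=-Ra$ of an orthogonal map. After a change of basis, $y=b+Ra$. Write $u-(b-Ra)=Jy+L(b-Ra)$. The inner product of the left side with $y$ vanishes identically. Hence $L=0$ and $J$ is skew-symmetric. □

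*2.3. Counting Simplices.* Fix an $\varepsilon$-certificate and a ball $\Omega\subset y(X)$. We consider only those simplices $S$ for which $S\cap\Omega$ has interior points. By John's theorem [12], there are a point $y_S$ and an ellipsoid $E_S$ centered at $0$ with

$$y_S+E_S\subset S\cap\Omega\subset y_S+pE_S.$$

Call $y_S+\frac12E_S$ the *core* of $S$. Let $\ell_1\le\dots\le\ell_p$ be the semiaxes of $E_S$, and put $\|c\|_S=\max_{d\in E_S}\langle c,d\rangle$. A subset of $\Omega$ is *small* if its volume is at most $\frac12(2p)^{-p}\operatorname{vol}\Omega$.

**Lemma 4.** *(i) Let $x\in X$ satisfy $h(x)\le v+\varepsilon$ and $y(x)\in S$. Then $\langle u(x)-c^0,y(x)-\zeta\rangle\le2\varepsilon$ for all $\zeta\in S$. If $y(x)$ lies in the core, then $\sum_kx_k\|c^k\|_S\le4\varepsilon$.*

*(ii) Any $k$ vectors with $\|\cdot\|_S\le\lambda$ span a parallelepiped of $k$-volume at most $\lambda^k/(\ell_1\cdots\ell_k)$.*

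*(iii) Let $\Omega_0$ be small. Suppose that $\ell_1\cdots\ell_p\le V$ whenever the core of $S$ is not contained in $\Omega_0$. Then the certificate has $\gtrsim\operatorname{vol}\Omega/V$ members.*

*Proof.* Taking $\eta=y(x)$ in the definition of $\mathrm{LB}(S)$ gives

$$\sum_kx_k\max_{\zeta\in S}\langle y(x)-\zeta,c^k\rangle\le h(x)-\mathrm{LB}(S)\le2\varepsilon.$$

This proves (i), since $y(x)+\frac12E_S\subset S$ when $y(x)$ is in the core.

For (ii), write $\|c\|_S=|Lc|$, where $L$ has singular values $\ell_1,\dots,\ell_p$. The map $L$ multiplies $k$-volumes by at least $\ell_1\cdots\ell_k$. Now apply Hadamard's inequality.

For (iii), the cores are disjoint, and $\operatorname{vol}(S\cap\Omega)$ is at most $(2p)^p$ times the volume of the core. Thus the simplices with cores in $\Omega_0$ cover at most half of $\Omega$. Each remaining simplex covers a volume $\lesssim V$. □

## 3. Problems That No Reformulation Improves

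We use nearly optimal surfaces swept out by flat pieces of dimension $p-1$. In every lifting, averages along such a piece remain nearly optimal. Together with the curvature of the surface, this will force most simplices to have volume $O(\varepsilon^p)$. A suitable pair $R,J$ in (3) can avoid this on a single surface, so we combine several rotated copies.

*3.1. Choice of Rotations.* For an orthogonal matrix $O$ and a skew-symmetric matrix $J$, let $U_1,\dots,U_p$ be the columns of $U=I-O+J(I+O)$. Put

$$\gamma_1=\det\big((J-I)Oe_1,U_2,\dots,U_p\big),\qquad\gamma_2=\det\big((I+J)e_1,U_2,\dots,U_p\big),\tag{4}$$

and let $P_J(O)=\gamma_2+(-1)^p\gamma_1$. Matrix norms are operator norms.

**Lemma 5.** *There is a finite set $\mathcal N$ of orthogonal matrices, depending only on $p$, with the following properties.*

*(i) The vectors $Oe_1$, $O\in\mathcal N$, are distinct, differ from $-e_1$, and affinely span $\mathbb R^p$.*

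*(ii) For every orthogonal $R$ and skew-symmetric $J$, some $O\in R\mathcal N$ satisfies $\|O-I\|<\frac12$ and $|P_J(O)|\gtrsim1$.*

*Proof.* Let $\mathcal U$ be the set of orthogonal matrices with $\|O-I\|<\frac12$. We first show that

$$\sup_{\mathcal U}|P_J|\gtrsim1\quad\text{uniformly in }J.\tag{5}$$

Let $J_0$ be block diagonal with $\lfloor p/2\rfloor$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, preceded by a $1\times1$ zero block if $p$ is odd. For $0\le s\le\frac15$, take $O=(I-sJ_0)(I+sJ_0)^{-1}$. Then $O\in\mathcal U$, $\det(I+O)\ge1$, and $U=(sJ_0+J)(I+O)$.

If $p$ is even, then $P_J(O)=\det U=\det(sJ_0+J)\det(I+O)$. If $p$ is odd, then $Oe_1=e_1$ and

$$P_J(O)=\det(2e_1,U_2,\dots,U_p)=\det(sJ_0'+J')\det(I+O),$$

where a prime deletes the first row and column. In both cases the factor in front of $\det(I+O)$ is a monic polynomial in $s$ of degree $2\lfloor p/2\rfloor$. Its maximum modulus on $[0,\frac15]$ is $\gtrsim1$, by the equivalence of norms on polynomials of that degree. This proves (5).

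The functions $P_J$ belong to the finite-dimensional space of polynomials of degree at most $p$ in the matrix entries, restricted to $\mathcal U$. Choose $O_1,\dots,O_d\in\mathcal U$ at which evaluation is an isomorphism from this space to $\mathbb R^d$. By continuity, there is $\delta\in(0,\frac12]$ such that any orthogonal matrices $O_k'$ with $\|O_k'-O_k\|\le\delta$ lie in $\mathcal U$ and satisfy

$$\max_k|P(O_k')|\gtrsim\sup_{\mathcal U}|P|$$

for every $P$ in the space.

Take a finite $\delta/2$-net of the orthogonal group. Since $p\ge2$, small rotations of its members give a $\delta$-net $\mathcal N$ for which the vectors $Oe_1$ are distinct and differ from $-e_1$. These vectors form a $\frac12$-net of the unit sphere, so they lie in no affine hyperplane. Finally, $R\mathcal N$ is again a $\delta$-net, and (ii) follows from (5). □

*3.2. Construction.* Let $v\in\{0,9p/4\}$, and define

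$$\beta(s)=\sqrt{v+s^2},\qquad b(t)=(\beta(t_1),t_2,\dots,t_p),\qquad z_O(t)=(Ot,b(t)).$$

Here $O\in\mathcal N$ and $t\in\mathcal T=t^0+[-2\tau,2\tau]^p$, where $t^0=e_1/10$ and $0<\tau\le1/(40p)$ is a sufficiently small constant depending only on $p$. Note that $t_1>0$ and $|t|\le\frac15$ on $\mathcal T$.

Write $q(z,z')$ for the symmetric bilinear form of $q$. By the Cauchy–Schwarz inequality,

$$q(z_O(t),z_O(t'))=\beta(t_1)\beta(t_1')-t_1t_1'\ge v,$$

with equality when $t=t'$. For $O\ne O'$, Lemma 5(i) gives

$$q(z_O(t^0),z_{O'}(t^0))=v+|t^0|^2-\langle Ot^0,O't^0\rangle>v.$$

For small $\tau$, the strict inequality persists for all $t,t'\in\mathcal T$. Consequently $q\ge v$ on the convex hull of all the points $z_O(t)$.

Divide the range of $t_1$ into $M$ equal intervals. Let $Z$ be the convex hull of the points $z_O(t)$ for which $t_1$ is an endpoint of one of these intervals. Then $Z$ is a polytope and $\min_Zq=v$.

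Let $\beta_M$ be the piecewise linear interpolant of $\beta$ on these intervals, and let $b_M(t)=(\beta_M(t_1),t_2,\dots,t_p)$. All points $(Ot,b_M(t))$ with $O\in\mathcal N$ and $t\in\mathcal T$ lie in $Z$. The vectors $Ot^0$ affinely span $\mathbb R^p$, and $b_M(\mathcal T)$ has interior points, so $Z$ is full-dimensional. The identity

$$q(\mu z+(1-\mu)z')=\mu q(z)+(1-\mu)q(z')-\mu(1-\mu)q(z-z')\tag{6}$$

shows that

$$0\le q(Ot,b_M(t))-v=\beta_M(t_1)^2-\beta(t_1)^2\le M^{-2}.\tag{7}$$

We write the problem of minimizing $q$ over $Z$ in the form (1), with $y=G(b+a)$ and $u=G^{-T}(b-a)$. The variables are translated to make them nonnegative.

* For $v=9p/4$, take $G$ orthogonal with $Ge_1=p^{-1/2}(1,\dots,1)$. Since $|b\pm a-\sqrt v\,e_1|\le\frac25$ on $Z$, all factors lie in $[1,2]$. Call this problem $\mathrm P_M$.
* For $v=0$, we have $\beta_M(s)=\beta(s)=s$, so $Z$ does not depend on $M$. Since $Oe_1\ne-e_1$, we have $\langle e_1,b+a\rangle>0$ on $Z$ for small $\tau$. Choose an invertible $G$ with all rows close to $e_1^T$. Then the second factors are positive. Call this problem $\mathrm P_0$.

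*3.3. Lower Bound.*

**Theorem 6.** *(i) If $M\ge\varepsilon^{-1/2}$, then every reformulation $\mathrm P'$ of $\mathrm P_M$ satisfies $N(\mathrm P',\varepsilon)\gtrsim\varepsilon^{-p}$.*

*(ii) If $p$ is even, the same estimate holds for every reformulation of $\mathrm P_0$ and every $\varepsilon\in(0,1]$.*

*Proof.* Since $N\ge1$, we may assume that $\varepsilon$ is below a constant depending on $p$. Put $\mathrm P'$ in the form (3), and fix an $\varepsilon$-certificate. Choose $O\in R\mathcal N$ by Lemma 5(ii). The points

$$z(t)=(R^TOt,b_M(t)),\qquad t\in\mathcal T,$$

lie in $Z$, and $q(z(t))\le v+\varepsilon$ by (7). At any preimage of $z(t)$, the vectors $y$ and $w=u-c^0$ are

$$\begin{aligned}y(t)&=b_M(t)+Ot,\\ w(t)&=-c^0+t_1(J-I)Oe_1+\beta_M(t_1)(I+J)e_1+\sum_{i\ge2}t_iU_i.\end{aligned}$$

The function $\beta_M$ is increasing and 1-Lipschitz, and $\|O-I\|<\frac12$. Hence

$$\langle y(t)-y(t'),t-t'\rangle\ge\tfrac12|t-t'|^2,\qquad|y(t)-y(t')|\le2|t-t'|.$$

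The image of the open ball $|t-t^0|<\tau$ is open by invariance of domain, and the image of its boundary is at distance at least $\tau/2$ from $y(t^0)$. Thus the image of the closed ball contains the ball $\Omega$ with center $y(t^0)$ and radius $\tau/2$.

By (4), for some constant $\gamma_0$,

$$F(t_1):=\det(w(t),U_2,\dots,U_p)=\gamma_0+\gamma_1t_1+\gamma_2\beta_M(t_1).$$

We claim that $|F(t_1)|\gtrsim1$ unless $y(t)$ lies in a small set $\Omega_0$. In case (ii), $F$ is affine with slope $P_J(O)$. The claim then follows from Lemma 5 and the Lipschitz continuity of $y$.

In case (i), put $\gamma=\max_i|\gamma_i|$, so that $\gamma\gtrsim1$. Since $\beta$ is strictly convex, a nonzero linear combination of $1$, $s$ and $\beta(s)$ has at most two zeros. By compactness of the normalized coefficients, the measure of

$$\{s\text{ in the range of }t_1:\ |\gamma_0+\gamma_1s+\gamma_2\beta(s)|\le\kappa\gamma\}$$

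tends to zero with $\kappa$, uniformly in the coefficients. By (7), replacing $\beta$ by $\beta_M$ changes the combination by at most $\varepsilon\gamma$. Taking $\kappa$ small and $\varepsilon\le\kappa/2$ proves the claim.

Now suppose that the core of $S$ contains a point $y(t)\notin\Omega_0$, where $|t-t^0|\le\tau$. For $i=2,\dots,p$, choose feasible preimages $x^{i,\pm}$ of $z(t\pm\tau e_i)$, and let $\bar x$ be their average. Since $z$ is affine in $t_2,\dots,t_p$, the point $\bar x$ is a preimage of $z(t)$. Lemma 4(i) gives $\sum_k\bar x_k\|c^k\|_S\le4\varepsilon$. All variables are nonnegative, so

$$\|w(t)\pm\tau U_i\|_S\le\sum_kx_k^{i,\pm}\|c^k\|_S\le8p\varepsilon.$$

Therefore $w(t),\tau U_2,\dots,\tau U_p$ all have norm at most $8p\varepsilon$. Lemma 4(ii) yields

$$\ell_1\cdots\ell_p\le\frac{(8p\varepsilon)^p}{\tau^{p-1}|F(t_1)|}\lesssim\varepsilon^p.$$

Lemma 4(iii) completes the proof. □

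**Corollary 7.** *Let P range over the problems (1) with all factors in $[1,2]$ on $X$, and let $\mathrm P'$ range over the reformulations of P. Then*

$$\sup_{\mathrm P}\ \min_{\mathrm P'}\ N(\mathrm P',\varepsilon)\asymp\varepsilon^{-p}.$$

*Proof.* The lower estimate is Theorem 6(i). For the upper estimate, add $p$ variables constrained to equal $u(x)$, and use them as the first factors. Then (2) gives

$$\mathrm{LB}^+(S)\ge v-2p\operatorname{diam}S.\tag{8}$$

A uniform triangulation of $[1,2]^p$ with mesh at most $\varepsilon/(2p)$ is therefore a certificate. □

## 4. Trade-off between Variables and Simplices

For $M\ge2$, consider the separable problem

$$(\mathrm H_M)\qquad\min\sum_{i=1}^pu_iy_i\quad\text{s.t. }(y_i,u_i)\in\operatorname{conv}\left\{\left(s,\tfrac2s\right)\ \middle|\ s=1,1+\tfrac1M,\dots,2\right\},\quad i=1,\dots,p.$$

It has $2p$ variables, all its factors lie in $[1,2]$, and $v=2p$. For $n\ge2p$, put $\rho_0=1$ and

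$$\rho_j=\rho_{j-1}\,n^{-1/(p-j)}\qquad(1\le j\le p-1).$$

By induction,

$$n^j\rho_1\cdots\rho_{j-1}\,\rho_j^{\,p-j}=1.\tag{9}$$

Define

$$\Phi_j=\varepsilon^{-(p+1+j)/2}\rho_1\cdots\rho_j,\qquad\Phi=\max_{0\le j\le p-1}\Phi_j=\varepsilon^{-p}\prod_{j=1}^{p-1}\max\{\sigma,\rho_j\}.\tag{10}$$

*4.1. Lower Bound.* We first show that few columns cannot approximate most values of a strongly monotone map. A *chain of length $j$* is a linearly independent sequence of $j$ columns. Given a chain and a vector $w$, let $L_i$ be the span of the first $i$ members, and put $r_i=\min\{1,\operatorname{dist}(w,L_i)\}$.

**Lemma 8.** *Let $\Omega\subset\mathbb R^p$ be a ball of radius $\frac13$, and let $w:\Omega\to\mathbb R^p$ be continuous with*

$$\langle w(y)-w(y'),y-y'\rangle\le-\tfrac12|y-y'|^2.\tag{11}$$

*Given at most $n$ columns, there is a small set $\Omega_0$ such that, for $y\notin\Omega_0$, we have $|w(y)|\gtrsim1$ and every chain of length $j$ satisfies*

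$$r_1\cdots r_j\gtrsim\begin{cases}\rho_1\cdots\rho_j,&1\le j\le p-2,\\ \rho_1\cdots\rho_j/(\ln n)^{p-2},&j=p-1.\end{cases}$$

*Proof.* Let $f_1,\dots,f_k$ be orthonormal, with span $V$. On each slice of $\Omega$ parallel to $V$, the projection of $w$ to $V$ has a 2-Lipschitz inverse by (11). Fubini's theorem gives

$$\operatorname{vol}\{y:|\langle w(y),f_l\rangle|\le s_l,\ l\le k\}\le4^ks_1\cdots s_k.$$

In particular, the set where $|w|\le\kappa$ has volume $\lesssim\kappa$. We discard it for a small constant $\kappa$.

For a fixed chain of length $i\le p-1$ and any positive $s_1,\dots,s_i$, we also obtain

$$\operatorname{vol}\{y:r_l\le s_l,\ l\le i\}\lesssim s_1\cdots s_{i-1}\,s_i^{\,p-i}.\tag{12}$$

To see this, take an orthonormal basis with $L_l=\operatorname{span}(f_1,\dots,f_l)$. Use the direction $f_{l+1}$ for each $l<i$ and the directions $f_{i+1},\dots,f_p$ for $l=i$, omitting the indices with $s_l\ge1$. We discard the null set where some $r_l$ vanishes.

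*Chains of length $p-1$.* Summing (12) over dyadic values of $r_1,\dots,r_{p-1}\le1$ gives

$$\operatorname{vol}\{r_1\cdots r_{p-1}\le s\}\lesssim s\,(1+\ln(1/s))^{p-2}\qquad(0<s\le1).$$

Take $s=\kappa n^{-(p-1)}/(\ln n)^{p-2}$. The union of these sets over the at most $n^{p-1}$ chains has volume $\lesssim\kappa(1+\ln(1/\kappa))^{p-2}$, and we discard it. Since $\rho_1\cdots\rho_{p-1}=n^{-(p-1)}$ by (9), this settles $j=p-1$.

*Shorter chains.* Put

$$\chi_i=n^ir_1\cdots r_{i-1}r_i^{\,p-i},\qquad\nu_i=\lfloor\log_2\chi_i\rfloor.$$

The integers $\nu_1,\dots,\nu_i$ determine $r_1,\dots,r_i$ up to constant factors. By (12), the set where some chain of length $i$ has prescribed $\nu_1,\dots,\nu_i$ has volume $\lesssim2^{\nu_i}$. For each $i\le p-2$, discard these sets whenever

$$\nu_i\le-T-\frac1{2p^3}\sum_{l<i}|\nu_l|.$$

Summing geometric series shows that their total volume is $\lesssim2^{-T}$. For suitable constants $\kappa$ and $T$, the union $\Omega_0$ of all discarded sets is small.

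Fix $y\notin\Omega_0$ and a chain of length $j\le p-2$. For $l\le j$, let

$$\omega_l=\frac{p-j-1}{(p-l)(p-l-1)}\in[p^{-2},1].$$

A telescoping sum gives $(p-i)\omega_i+\sum_{l=i+1}^j\omega_l=1$ for each $i\le j$. Together with (9), this implies

$$\frac{r_1\cdots r_j}{\rho_1\cdots\rho_j}=\prod_{l=1}^j\chi_l^{\omega_l}.$$

Let $\Sigma=\sum_{l\le j}|\nu_l|$. The negative part of each $\nu_l$ is at most $T+\Sigma/(2p^3)$. Hence

$$\sum_l\omega_l\nu_l\ge\frac{\Sigma}{p^2}-2p\Big(T+\frac\Sigma{2p^3}\Big)=-2pT,$$

and the product is at least $2^{-2pT}$. □

**Theorem 9.** *Let $M\ge\sqrt{p/\varepsilon}$ and $n\ge2p$. Every reformulation $\mathrm P'$ of $\mathrm H_M$ with at most $n$ variables satisfies*

$$N(\mathrm P',\varepsilon)\gtrsim\max\Big\{\Phi_0,\dots,\Phi_{p-2},\ \frac{\Phi_{p-1}}{(\ln n)^{p-2}}\Big\}.$$

*Proof.* Consider the points of $\mathrm H_M$ for which each pair $(y_i,u_i)$ lies on the lower boundary of its polygon. The edges of this boundary have slopes in $[-2,-\frac12]$. By (6), these points have objective value at most $v+p/(2M^2)\le v+\varepsilon$. In the coordinates $a=(y-u)/2$ and $b=(y+u)/2$, they form the graph $b=\varphi(a)$ of a $\frac13$-Lipschitz map on $[-\frac12,\frac12]^p$.

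From now on, $y$ and $u$ denote the factors of $\mathrm P'$, in the form (3). Let $\Omega$ be the ball of radius $\frac13$ about $\varphi(0)$. For $y\in\Omega$, the map $a\mapsto R^T(y-\varphi(a))$ is a contraction of the ball $|a|\le\frac12$ into itself. Its fixed point $a(y)$ depends continuously on $y$.

Choose a feasible preimage $x(y)$ of $(a(y),\varphi(a(y)))$. It has second factors $y$ and objective value at most $v+\varepsilon$. The vector $w(y)=u(x(y))-c^0$ is continuous by (3). For differences between two such points,

$$\langle\Delta w,\Delta y\rangle=|\Delta b|^2-|\Delta a|^2\le-\tfrac89|\Delta a|^2,\qquad|\Delta y|\le\tfrac43|\Delta a|.$$

Thus (11) holds. Let $\Omega_0$ be given by Lemma 8, and let $S$ belong to an $\varepsilon$-certificate.

Take a segment in $S\cap\Omega$, with equally spaced points $y^l=y^0+ld$, $l=0,1,2,3$. Lemma 4(i) gives $\langle w(y^1),d\rangle\le2\varepsilon$ and $-\langle w(y^2),d\rangle\le2\varepsilon$. Adding these and using (11), we get $|d|^2\le8\varepsilon$. Hence

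$$\ell_p\lesssim\sigma.\tag{13}$$

Suppose that the core of $S$ contains a point $y\notin\Omega_0$. For each nonzero column put $f^k=4\varepsilon c^k/\|c^k\|_S$. By Lemma 4(i), $w(y)$ lies in the convex hull of $0$ and the vectors $f^k$.

Starting from $L_0=\{0\}$, choose successively a vector $f^{k_i}$ farthest from $L_{i-1}$, and let $L_i=L_{i-1}+\mathbb Rf^{k_i}$. The distance to a subspace is convex, so

$$\operatorname{dist}(f^{k_i},L_{i-1})\ge\operatorname{dist}(w(y),L_{i-1}).$$

By Lemma 8 and induction, the right side is positive for $i\le p$, so the chosen columns form a chain. For $0\le j\le p-1$, the first $j+1$ chosen vectors span a parallelepiped of volume at least $|w(y)|\,r_1\cdots r_j$. Lemma 4(ii) and (13) give

$$\ell_1\cdots\ell_p\lesssim\frac{\varepsilon^{j+1}\sigma^{p-1-j}}{r_1\cdots r_j}=\frac{\varepsilon^{(p+1+j)/2}}{r_1\cdots r_j}.$$

The theorem follows from Lemmas 8 and 4(iii). □

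*4.2. Upper Bound.* Let $Q=[1,2]^p$. We expand each vector of first factors in $p$ stages, in the spirit of multistage vector quantization [13]. Each stage eliminates one coordinate. The remainders are chosen so that their absolute values vary continuously, which limits the effect of averaging different expansions.

**Lemma 10.** *Let $n$ exceed a suitable constant $n_0(p)$. There are a set $\mathcal C$ of at most $n-p$ vectors, maps $w\mapsto w^j$ on $Q$ for $0\le j\le p$ with $w^0=w$ and $w^p=0$, and continuous functions $g_1,\dots,g_p\ge1$ on $Q$, such that:*

*(i) each $w^{j-1}-w^j$ is a positive multiple of a vector in $\mathcal C$, and $|w^j|\lesssim\rho_j$ for $j<p$;*

*(ii) $|\tilde w^j_i-w^j_i|\lesssim\sigma g_i(w)\,(1+|\tilde w-w|^2/\varepsilon)$ for all $w,\tilde w\in Q$ and all $i,j$;*

*(iii) $\int_Qg_1\cdots g_p\,dw\lesssim1$.*

*Proof.* For $1\le j<p$, let $B_j=\lfloor\frac17(n/(4p))^{1/(p-j)}\rfloor$. This is at least 1 for large $n$. Put $m_0=1$. Given $w^{j-1}$, set

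$$m_j=\frac{|w_j^{j-1}|}{2B_j}.$$

Let $w^j_i=0$ for $i\le j$. For $i>j$, let $w_i^j$ be the unique number in $[-2m_j,-m_j)\cup[m_j,2m_j)$ that is congruent to $w_i^{j-1}$ modulo $2m_j$. Then

$$|w_i^j|=2m_j-\operatorname{dist}(|w_i^{j-1}|,2m_j\mathbb Z)\in[m_j,2m_j]\qquad(i>j).\tag{14}$$

Consequently $m_{j-1}/(2B_j)\le m_j\le m_{j-1}/B_j$, and so $m_j\asymp\rho_j$.

For $j<p$, the vector $(w^{j-1}-w^j)/(2m_j)$ is integral. Its first $j-1$ entries vanish, its $j$th entry is $\pm B_j$, and its later entries have modulus at most $2B_j+1$. Let $\mathcal C$ consist of all such integer vectors, together with $\pm e_p$. Then

$$|\mathcal C|\le2+\sum_{j<p}2(7B_j)^{p-j}\le2+n/2\le n-p.$$

This proves (i).

For $1\le l<i$, define

$$\delta_{il}(w)=\operatorname{dist}(w_i^{l-1},m_l\mathbb Z)=\operatorname{dist}(w_i^{l},m_l\mathbb Z),\qquad g_i(w)=1+\sum_{l=1}^{i-1}\frac{\rho_l\,\sigma}{\sigma^2+\delta_{il}(w)^2}.$$

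On the region $0\le s\le Km$, the function $\operatorname{dist}(s,m\mathbb Z)$ changes by at most $|\Delta s|+(K+1)|\Delta m|$. At stage $j$ we can take $K=4B_j$, and this factor is offset by the division by $2B_j$ in the definition of $m_j$. By (14) and induction, all $|w_i^j|$ and $\delta_{il}$ are Lipschitz functions of $w$, with constants depending only on $p$.

To prove (ii), we may assume $i>j$. Suppose first that no $\delta_{il}$ with $l\le j$ vanishes on the segment $[w,\tilde w]$. By induction on $l$, the entries $w_i^l$ are then continuous on this segment, and hence of constant sign. Therefore

$$|\tilde w_i^j-w_i^j|\lesssim|\tilde w-w|\le\sigma(1+|\tilde w-w|^2/\varepsilon).$$

Otherwise, $\delta_{il}(w)\lesssim|\tilde w-w|$ for some $l\le j$. The right side of (ii) is then $\gtrsim\rho_l\ge\rho_j$, while the left side is $\lesssim\rho_j$.

For (iii), note that $g_i$ depends only on $w_1,\dots,w_i$. Fix $w_1,\dots,w_{i-1}$, which fixes $m_1,\dots,m_{i-1}$, and let $w_i$ be uniform on $[1,2]$. At stage $l$, the map in (14) has slopes $\pm1$ and at most $3m_{l-1}/m_l$ linear pieces on $[m_{l-1},2m_{l-1}]$. By induction, $|w_i^l|$ has density at most $3^l/m_l$. Hence $\delta_{il}$ has density $\lesssim1/\rho_l$.

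Since $\int_0^\infty\sigma(\sigma^2+\delta^2)^{-1}d\delta=\pi/2$, we obtain $\int_1^2g_i\,dw_i\lesssim1$. Integrating successively in $w_p,\dots,w_1$ proves (iii). □

The initial simplex of [1] for $\mathrm H_M$ is $S^0=\{y\mid y_i\le2\text{ for all }i,\ \sum_iy_i\ge p\}$.

**Theorem 11.** *For all $M\ge2$ and $n\ge2p$, there are a reformulation of $\mathrm H_M$ with at most $n$ variables and a partition of $S^0$ into $\lesssim\Phi$ simplices, each satisfying $\mathrm{LB}^+(S)\ge v-\varepsilon$. The reformulation preserves the values of all factors.*

*Proof.* If $n\le n_0(p)$, then $\Phi\asymp\varepsilon^{-p}$, and we apply (8) to $\mathrm H_M$ itself. Assume that $n>n_0(p)$.

*The reformulation.* For $s\in Q$, put $\bar u(s)=(2/s_1,\dots,2/s_p)\in Q$. For $w\in Q$, let $\xi(w)\in\mathbb R_+^{\mathcal C}$ be the coefficient vector of the expansion $w=\sum_{j=1}^p(w^{j-1}-w^j)$. Use variables $(y,\xi)$ and the feasible set

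$$X'=\operatorname{conv}\Big\{\big(s,\xi(\bar u(s))\big)\ \Big|\ s\in\{1,1+\tfrac1M,\dots,2\}^p\Big\}.$$

The second factors are $y$, and the first factors are $u=\sum_{c\in\mathcal C}\xi_c\,c$. The map $(y,\xi)\mapsto(y,u)$ sends the listed points onto the vertices of the feasible set of $\mathrm H_M$. Thus this is a reformulation with at most $n$ variables.

*A sufficient condition.* For $w\in Q$, define the norm

$$\|d\|_w=\sum_{j=0}^{p-1}|\langle w^j,d\rangle|+\sigma\sum_{i=1}^pg_i(w)|d_i|.$$

Suppose that a simplex $S\subset S^0$ satisfies

$$|\bar u(\eta)-w|\le4\sqrt p\,\sigma\quad(\eta\in S\cap Q),\qquad\|\zeta-\zeta'\|_w\le\kappa\varepsilon\quad(\zeta,\zeta'\in S).\tag{15}$$

We show that $\mathrm{LB}^+(S)\ge v-\varepsilon$ if the constant $\kappa\le1$ is small enough.

A feasible point in (2) is described by a random grid point $s$ and a point $\eta\in S$ with $\mathbb Es\le\eta$. In particular, $\eta\in Q$. With $\tilde w=\bar u(s)$, its value in (2) is

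$$\mathbb E\langle\eta,\tilde w\rangle-\mathbb E\sum_{j=1}^p\max_{\zeta\in S}\langle\eta-\zeta,\tilde w^{j-1}-\tilde w^j\rangle.\tag{16}$$

The identity

$$\frac{\eta_i}{s_i}-1=\frac{\eta_i-s_i}{\eta_i}+\frac{(\eta_i-s_i)^2}{\eta_is_i}$$

shows that the first term of (16) is at least $v+\frac12\mathbb E|\eta-s|^2$.

By Lemma 10(ii), $|\langle\tilde w^j,d\rangle|\lesssim\|d\|_w(1+|\tilde w-w|^2/\varepsilon)$. Since $\bar u$ is 2-Lipschitz, (15) gives $|\tilde w-w|^2\lesssim\varepsilon+|\eta-s|^2$. The subtracted term in (16) is therefore $\lesssim\kappa(\varepsilon+\mathbb E|\eta-s|^2)$. For small $\kappa$, the value (16) is at least $v-\varepsilon$.

*The tiles.* Among the $2p$ vectors $w^0,\dots,w^{p-1}$ and $\sigma g_i(w)e_i$, choose $f^1,\dots,f^p$ with the largest absolute determinant $\Delta(w)$. By Cramer's rule, each of the $2p$ vectors is a combination of the $f^k$ with coefficients in $[-1,1]$. Hence the parallelepiped

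$$\Pi_w=\{d\mid0\le\langle f^k,d\rangle\le\kappa\varepsilon/(2p^2),\ k=1,\dots,p\}$$

has $\|\cdot\|_w$-diameter at most $\kappa\varepsilon$. Its Euclidean diameter is at most $\sigma$, because $\|d\|_w\ge\sigma|d|$.

Write $g=g_1\cdots g_p$. By Hadamard's inequality and Lemma 10(i),

$$\Delta(w)\lesssim g(w)\max_{0\le j\le p-1}\sigma^{p-1-j}\rho_1\cdots\rho_j=g(w)\,\varepsilon^p\Phi.$$

Therefore

$$\operatorname{vol}\Pi_w\asymp\frac{\varepsilon^p}{\Delta(w)}\gtrsim\frac1{g(w)\Phi}.\tag{17}$$

*The partition.* Cover $S^0$ by $\lesssim\sigma^{-p}$ cubes of a grid aligned with $Q$, with side $1/\lceil1/\sigma\rceil$. If a cube $K$ misses $Q$, triangulate $K\cap S^0$. The resulting simplices have $\mathrm{LB}^+=+\infty$. Here and below, pieces without interior are ignored.

If $K$ meets $Q$, choose a grid cube $K'\subset Q$ that meets $K$. Choose $w_K\in\bar u(K')$ at which $g$ is at most its average over $\bar u(K')$. The boxes $\bar u(K')$ have disjoint interiors and volume $\asymp\sigma^p$, and each is used at most $3^p$ times. Lemma 10(iii) gives

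$$\sum_K\sigma^pg(w_K)\lesssim1.$$

Tile $\mathbb R^p$ by translates of $\Pi_{w_K}$. By (17) and the diameter estimate, $\lesssim\sigma^pg(w_K)\Phi$ tiles meet $K$. The intersection of a tile with $K\cap S^0$ has at most $5p+1$ facets, so it can be triangulated into $\lesssim1$ simplices. All of them satisfy (15) with $w=w_K$. The total number of simplices is $\lesssim\Phi+\sigma^{-p}\lesssim\Phi$. □

**Corollary 12.** *Let $M\ge\sqrt{p/\varepsilon}$. The least value of $N(\mathrm P',\varepsilon)$ over all reformulations of $\mathrm H_M$ is $\asymp\varepsilon^{-(p+1)/2}$, and $O(\varepsilon^{-(p-1)/2})$ variables suffice to attain this order. A reformulation with $N(\mathrm P',\varepsilon)\le K\varepsilon^{-(p+1)/2}$ has $\gtrsim K^{-(p-1)}\varepsilon^{-(p-1)/2}$ variables.*

*Proof.* Theorem 9 gives $N\gtrsim\Phi_0$. If $n\ge\varepsilon^{-(p-1)/2}$, then $\Phi=\Phi_0$, and Theorem 11 applies. For every $p\ge2$, Theorem 9 also gives $N\gtrsim\Phi_1=\varepsilon^{-(p+2)/2}n^{-1/(p-1)}$. This proves the last assertion. □

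## 5. Examples

We evaluate (10) for small $p$, assuming $M\ge\sqrt{p/\varepsilon}$ and $n\ge2p$.

*Example 13.* For $p=2$, the best reformulation of $\mathrm H_M$ with at most $n$ variables needs

$$\Theta\big(\varepsilon^{-2}/n+\varepsilon^{-3/2}\big)$$

simplices. The product of the numbers of variables and simplices is always $\Omega(\varepsilon^{-2})$.

*Example 14.* Table 1 lists the regimes for $p=3$ and $p=4$. The entries marked with an asterisk are sharp up to a factor $O((\ln n)^{p-2})$. The others are sharp up to constants.

Table 1: Least number of simplices for $\mathrm H_M$.

| $p$ | Number of variables | Number of simplices |
|---|---|---|
| 3 | $n\le\varepsilon^{-1/3}$ | $\varepsilon^{-3}n^{-2}$ (\*) |
| 3 | $\varepsilon^{-1/3}\le n\le\varepsilon^{-1}$ | $\varepsilon^{-5/2}n^{-1/2}$ |
| 3 | $n\ge\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| 4 | $n\le\varepsilon^{-3/11}$ | $\varepsilon^{-4}n^{-3}$ (\*) |
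| 4 | $\varepsilon^{-3/11}\le n\le\varepsilon^{-3/5}$ | $\varepsilon^{-7/2}n^{-7/6}$ |
| 4 | $\varepsilon^{-3/5}\le n\le\varepsilon^{-3/2}$ | $\varepsilon^{-3}n^{-1/3}$ |
| 4 | $n\ge\varepsilon^{-3/2}$ | $\varepsilon^{-5/2}$ |

For $p=3$ and $n\asymp\varepsilon^{-1/3}$, the product of the two numbers has order $\varepsilon^{-8/3}$, compared with $\varepsilon^{-3}$ for the original formulation. This is not a running time estimate, since constraints are not counted.

## 6. Conclusion

The worst-case order $\varepsilon^{-p}$ of the simplicial duality bound cannot be improved by lifting the feasible set, refactoring the objective into $p$ products, or changing the subdivision rule, even when all factors are positive. On the separable problems $\mathrm H_M$ with $M\ge\sqrt{p/\varepsilon}$, reformulation lowers the exponent to $(p+1)/2$ and no further, and (10) gives the cost in variables of each intermediate exponent.

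The lower bounds do not cover methods that add products or change the formulation from node to node. It remains open whether the trade-off can be attained with few constraints or by a bisection rule, and whether the logarithmic factor in Theorem 9 is necessary.

## References

[1] X.-G. Zhou and B.-Y. Cao, "A simplicial branch and bound duality-bounds algorithm to linear multiplicative programming," *Journal of Applied Mathematics*, vol. 2013, Article ID 984168, 2013.

[2] H. P. Benson, "A simplicial branch and bound duality-bounds algorithm for the linear sum-of-ratios problem," *European Journal of Operational Research*, vol. 182, pp. 597–611, 2007.

[3] A. Ben-Tal, G. Eiger, and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming*, vol. 63, pp. 193–212, 1994.

[4] M. Dür and R. Horst, "Lagrange duality and partitioning techniques in nonconvex global optimization," *Journal of Optimization Theory and Applications*, vol. 95, pp. 347–369, 1997.

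[5] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *Journal of Global Optimization*, vol. 5, pp. 253–265, 1994.

[6] R. Kannan and P. I. Barton, "Convergence-order analysis of branch-and-bound algorithms for constrained problems," *Journal of Global Optimization*, vol. 71, pp. 753–813, 2018.

[7] B. Zhang, Y. Gao, X. Liu, and X. Huang, "A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems," arXiv:2312.16216.

[8] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming*, vol. 57, pp. 279–311, 1992.

[9] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences*, vol. 43, pp. 441–466, 1991.

[10] S. Dash, O. Günlük, and R. Hildebrand, "Binary extended formulations," arXiv:1801.01208.

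[11] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*, pp. 187–204, Interscience, New York, NY, USA, 1948.

[13] B.-H. Juang and A. H. Gray, "Multiple stage vector quantization for speech coding," in *Proceedings of the IEEE International Conference on Acoustics, Speech, and Signal Processing*, pp. 597–600, 1982.
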